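\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{On optimal covariance and principal component estimation in repeated time series
with subordinated long-range dependent errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent measurement errors affect only the diagonal of the raw covariance of functional
data. Errors with long memory contaminate the whole surface, and this contamination does not
average out over subjects. We determine how much of it can be removed.
The errors are an unknown, time-varying transformation of a Gaussian process with covariance
$c_Zv^{-\alpha}+O(v^{-\theta})$. Each of $n$ curves is sampled irregularly over a span $T$,
with gaps of at most $T/N$. For smoothness $k$, the minimax rate for the covariance operator,
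its eigenvalues and its eigenfunctions is
$$n^{-1/2}+N^{-k}+T^{-\theta(k+\alpha)/(k+\theta)}\log T .$$
It is attained without knowledge of $\alpha$, the transformation or its Hermite rank.
We also find exactly when inference can proceed as if the curves were observed without error.
Under strong memory, the first two moments of the data do not determine the covariance of the
curves to this accuracy, and the estimator uses higher ones.
\end{abstract}

\section{Introduction}
Functional principal component analysis describes independent random curves $X_1,\dots,X_n$
on $[0,1]$ through the eigenvalues $\lambda_l$ and eigenfunctions $\phi_l$ of their covariance
$C(s,t)$. The available data are noisy values $Y_{ij}=X_i(t_{ij})+\epsilon_{ij}$.
If the errors are independent, one discards the diagonal of the raw covariance and smooths
the rest (Staniswalis and Lee 1998, Yao et al. 2005). Optimal rates for that case are studied
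by Bourarach et al. (2026), Holzmann and Wilk (2026) and Yan and Yao (2026), following the
work of Cai and Yuan (2011) on the mean.

Independence fails for data such as EEG recordings, which show long memory
(Linkenkaer-Hansen et al. 2001). Beran and Liu (2014, 2016) treat Gaussian errors with memory
parameter $d$ on an equidistant grid. They obtain $\sqrt n$ limit theorems for kernel estimators
of $C$, $\lambda_l$ and $\phi_l$, provided that $n$ grows slowly compared with the length $T$ of
the series. Some such restriction is needed for those estimators. The raw covariance has a
bias of order $T^{2d-1}$ even far from the diagonal, and this is negligible only if
$n=o(T^{2-4d})$. Descary and Panaretos (2019) remove correlated errors by matrix completion,
but require the error covariance to vanish outside a band. H\"ormann and Jammoul (2022) recover
the curves consistently by a factor model. These works do not give optimal rates under long memory.

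Liu and Houwing-Duistermaat (2018) introduce a more flexible model. The sampling is irregular,
and the errors are time-varying functions of a Gaussian long memory process, as in
Men\'endez et al. (2013) for a single series. They study the trend and its derivatives.
They point out that the restrictions on $n$ become severe as $d\to\frac12$ and that the
Hermite rank is unknown in practice, and they leave covariance estimation and principal
component analysis as open problems.

We solve these two problems in the minimax sense. Long memory adds one term to the risk, which
does not decrease with $n$. We find its exact order, including the logarithmic factor, and it
can be far smaller than the bias above. For example, let the latent process be fractional
Gaussian noise, let the smoothness be two, and let the sampling gaps be bounded. Then
$\sqrt n$ inference is possible for $n=O(T^2)$ at every $d<\frac12$, whereas the uncorrected
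estimator needs $n=o(T^{0.2})$ at $d=0.45$.

The method fits the singularity of the error covariance in a narrow band near the diagonal
and extrapolates it. The main difficulty is caused by the time-varying transformation. Each
Hermite coefficient $c_\nu$ contributes a multiple of $c_\nu(s)c_\nu(t)$ at distant points, but
near the diagonal the covariance shows only $c_\nu^2$. We prove that this loses information,
and recover the loss from higher mixed moments. The key step is a stability inequality,
Lemma \ref{stab}.

Several ingredients are borrowed. Extrapolation of a fitted power law, and the logarithmic cost
of an unknown exponent, are familiar from extreme value theory (Weissman 1978, Hall and Welsh
1984). Our lower bound changes a spectral exponent near zero, as do Giraitis et al. (1997).
Lemma \ref{mono} uses the standard sign argument for Chebyshev systems (Karlin and Studden 1966).

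Section 2 contains the model and the estimator, Section 3 the results, and Section 4 some
comments on their scope. All proofs are given in the Appendix.

\section{Definitions}
\subsection{The model}
Let $X$ be a random function on $[0,1]$ with mean $\mu$ and covariance
$C(s,t)=\sum_l\lambda_l\phi_l(s)\phi_l(t)$, where $\lambda_1\ge\lambda_2\ge\dots$.
Let $Z(v)$, $v\in\mathbb R$, be a stationary Gaussian process, independent of $X$, with mean
zero, variance one and covariance $\gamma(v)\sim c_Zv^{2d-1}$, $0<d<\frac12$.
For independent copies $(X_i,Z_i)$ of $(X,Z)$ we observe
\begin{equation}\label{model}
Y_{ij}=X_i(t_{ij})+G(Z_i(T_{ij}),t_{ij})\qquad(i=1,\dots,n;\ j=1,\dots,N_i).
\end{equation}
Here $1\le T_{i1}<\dots<T_{iN_i}\le T$ are fixed integers, $t_{ij}=T_{ij}/T$, and $G$ is an
unknown function with $E[G(Z(0),t)]=0$.

The density of the design is measured by a number $N\ge1$ such that every closed subinterval of
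$[0,1]$ of length $1/N$ contains a sampling point of every subject. This implies $T\ge N$.
No other condition is imposed on the spacings.

With $H_\nu$ the monic Hermite polynomials, put
$$c_{\nu,r}(t)=E\left[G(Z(0),t)^rH_\nu(Z(0))\right].$$
The functions $c_{\nu,1}$ are the usual Hermite coefficients, and the first $\nu$ with
$c_{\nu,1}\not\equiv0$ is the Hermite rank. The process $Y(t)=X(t)+G(Z(Tt),t)$ has covariance
$$C(s,t)+\sum_{\nu\ge1}\frac{c_{\nu,1}(s)c_{\nu,1}(t)}{\nu!}\,\gamma(T|s-t|)^\nu .$$

We identify kernels with operators on $L^2[0,1]$, and write $\|\cdot\|_\op$ for the operator
norm and $\|\cdot\|_2$ for the $L^2$ norm. Eigenfunctions are compared after matching their
signs. Our benchmark is the sample covariance of the unobserved curves,
$$C_n(s,t)=\frac1n\sum_{i=1}^nX_i(s)X_i(t)-\bar X(s)\bar X(t).$$

\subsection{The estimation}
The estimator uses integers $k,R\ge1$, a lower bound $\alpha_0\in(0,1)$ for $1-2d$, an exponent
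$\theta>\alpha_0$ and a large constant $L_0$. These refer to the assumptions in Section 3.1. Put
$$p=\lceil\theta/\alpha_0\rceil,\qquad\tau=\alpha_0/3,\qquad J=\lceil2k+k^2/\tau\rceil .$$
For a small bandwidth $b\ge4J/N$ let
$$h_T=T^{-\theta/(k+\theta)},\qquad h=\max\{h_T,\ b^{k/(k+\tau)}\}.$$

Moments are stored in truncated generating functions. Let $\mathcal A$ be the algebra of real
polynomials in two formal variables $x,y$, with the rule $x^{R+1}=y^{R+1}=0$. Thus
$e^{xY}=\sum_{r\le R}x^rY^r/r!$. For $P\in\mathcal A$, $|P|$ is the Euclidean norm of the
coefficients and $P_{11}$ is the coefficient of $xy$. If $P$ has constant term one, then it is
invertible, and the coefficients of $P^{-1}$ are polynomials in those of $P$.
For polynomials $A,B$ in one variable write $A\otimes B=A(x)B(y)$. Those of degree at most $R$
without constant term are identified with vectors in $\mathbb R^R$.

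A pair $(S,\Gamma)$ is called \emph{admissible} if $S:[0,1]^2\to\mathcal A$ has constant term
one, $\|S\|_{C^k}\le L_0$, and
\begin{equation}\label{adm}
\Gamma(s,t)=\sum_{\nu\in\Lambda}A_\nu(s)\otimes A_\nu(t)\,(T|s-t|)^{-\nu a}
\end{equation}
for some $\Lambda\subset\{1,\dots,p\}$, $a\in[\alpha_0,1]$ and $A_\nu:[0,1]\to\mathbb R^R$ with
$\|A_\nu\|_{C^k}\le L_0$ and $\inf_t|A_\nu(t)|\ge1/L_0$.

\medskip\noindent\emph{Step 1: smoothing.}
Cover $[0,1]$ by finitely many subintervals of length $b$. For given $t$, take the first one
containing $t$ and cut it into $2J$ equal pieces. Each piece contains at least
$\lfloor Nb/(4J)\rfloor$ sampling points of subject $i$. Form that many disjoint $J$-tuples, each
with one point from every odd-numbered piece, and average their Lagrange interpolation weights
at $t$. The resulting weights $w_{ij}(t)$ have the following properties.
\begin{itemize}
\item (W1) $w_{ij}(t)=0$ if $|t_{ij}-t|>b$.
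\item (W2) $\sum_jw_{ij}(t)P(t_{ij})=P(t)$ for polynomials $P$ of degree less than $J$.
\item (W3) $\sum_j|w_{ij}(t)|$ and $Nb\max_j|w_{ij}(t)|$ are bounded in terms of $J$.
\end{itemize}
Let $\tilde C$ be the sample covariance, with divisor $n$, of the curves
$\hat X_i(t)=\sum_jw_{ij}(t)Y_{ij}$, and let
$$\hat M(s,t)=\frac1n\sum_{i=1}^n\sum_{j,j'}w_{ij}(s)w_{ij'}(t)\,e^{xY_{ij}}e^{yY_{ij'}}\in\mathcal A .$$

\noindent\emph{Step 2: fitting near the diagonal.}
Let $\mathcal B=\{(s,t)\in[0,1]^2:h\le|s-t|\le2h\}$. Choose an admissible pair
$(\hat S,\hat\Gamma)$ for which
\begin{equation}\label{loss}
\mathcal L(S,\Gamma)=\int_{\mathcal B}\left(|\hat M-S(1+\Gamma)|-L_0h^k\right)_+^2
\end{equation}
is within $h/n$ of its infimum. Taking the first such pair in a fixed dense sequence makes the
choice measurable.

\medskip\noindent\emph{Step 3: correction.}
Put $\check C=\tilde C-\hat\Gamma_{11}$ on $\{|s-t|\ge h\}$. Let $\sigma_s=1$ for
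$s\le\frac12$ and $\sigma_s=-1$ otherwise, and put
\begin{equation}\label{fill}
\check C(s,t)=\sum_{r=1}^k(-1)^{r+1}\binom kr\check C(s,t+2r\sigma_sh)\qquad(|s-t|<h).
\end{equation}
The estimator $\hat C$ is obtained by symmetrising $\check C$ and setting its negative
eigenvalues to zero. Its eigenvalues and eigenfunctions are denoted by $\hat\lambda_l$ and
$\hat\phi_l$.

\section{Asymptotic results}
\subsection{Assumptions}
Fix $L\ge1$ and $\alpha$ with $\alpha_0\le\alpha<\min\{1,\theta\}$. Let $\mathcal P_\alpha$ be
the class of models (\ref{model}) that satisfy the following conditions.
\begin{itemize}
\item (Z) $1-2d\ge\alpha$, $1/L\le c_Z\le L$, and
$|\gamma(v)-c_Zv^{2d-1}|\le Lv^{-\theta}$ for $v\ge1$.
\item (M) $E[X(t)^{8R}]\le L$, and $(s,t)\mapsto E[X(s)^rX(t)^{r'}]$ has $C^k$ norm at most $L$
for $0\le r,r'\le R$.
\item (G1) $E[G(Z(0),t)^{8R}]\le L$, and $\|c_{\nu,r}\|_{C^k}\le L$ for $0\le\nu\le p$,
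$1\le r\le R$.
\item (G2) For each $1\le\nu\le p$, the vector $(c_{\nu,1}(t),\dots,c_{\nu,R}(t))$ either
vanishes for all $t$ or has norm at least $1/L$ for all $t$.
\end{itemize}
Let $\mathcal P_{\alpha,l}$ be the subclass in which $\lambda_{l-1}-\lambda_l\ge1/L$ and
$\lambda_l-\lambda_{l+1}\ge1/L$, with $\lambda_0=\infty$.

\begin{remark}
The remainder bound in (Z) holds for fractional Gaussian noise with any $\theta\le3-2d$, so
$\theta=2$ can be used without knowing $d$. For Gaussian curves, (M) amounts to
$\mu,C\in C^k$. Condition (G2) allows the Hermite coefficients to change sign and to vanish on
intervals. By the next lemma it is automatic under strictly monotone subordination.
\end{remark}

\begin{lemma}\label{mono}
Assume (G1). Then (G2) holds, possibly with a larger $L$, in each of the following cases:
\begin{itemize}
\item[(a)] $R\ge p$ and $G(\cdot,t)$ is strictly monotone for every $t$;
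\item[(b)] $R\ge p$ and $G(z,t)$ is a strictly monotone function of $|z|$ for every $t$;
\item[(c)] $R\ge1$ and $G(z,t)=\sigma(t)G_0(z)$, with $\sigma$ positive and continuous and
$G_0$ of any Hermite rank.
\end{itemize}
\end{lemma}

\subsection{Optimal rates for $\hat C$, $\hat\lambda_l$ and $\hat\phi_l$}
Define
$$r_T=h_T^{k+\alpha}\log T=T^{-\frac{\theta(k+\alpha)}{k+\theta}}\log T,\qquad
r_T^*=\begin{cases}r_T,&\alpha<\frac12,\\ h_T^{k+1/2}(\log T)^{3/2},&\alpha=\frac12,\\
h_T^{k+1/2},&\alpha>\frac12.\end{cases}$$
We take $L_0$ sufficiently large in terms of $k,R,\alpha_0,\theta$ and $L$. The estimator does
not depend on $\alpha$ or $l$. Constants $K,c,b_0>0$ may depend on all these fixed parameters,
but not on $n,N,T,b$, the design or the model.

\begin{theorem}\label{upper}
Let $4J/N\le b\le b_0$ and $\delta=h^\tau+(b+(Nb)^{-\alpha_0/2})^{1/6}$. For every model in
$\mathcal P_\alpha$,
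\begin{align}
E\|\hat C-C_n\|_\op&\le K\left(\delta n^{-1/2}+b^k+r_T\right),\label{or}\\
E\|\hat C-C_n\|_2&\le K\left(\delta n^{-1/2}+b^k+r_T^*\right).\label{or2}
\end{align}
In particular, for $b=4J/N$,
\begin{align}
E\|\hat C-C\|_\op&\le K\left(n^{-1/2}+N^{-k}+r_T\right),\label{rate}\\
E\|\hat C-C\|_2&\le K\left(n^{-1/2}+N^{-k}+r_T^*\right).\label{rate2}
\end{align}
On $\mathcal P_{\alpha,l}$, the bound (\ref{rate}) also holds for $E|\hat\lambda_l-\lambda_l|$ and
$E\|\hat\phi_l-\phi_l\|_2$.
\end{theorem}

\begin{theorem}\label{lower}
Fix $l$, let $L$ be sufficiently large, and let $n$ and $T$ be large. For every design and all
estimators $\bar C,\bar\lambda,\bar\phi$, the supremum over $\mathcal P_{\alpha,l}$ of each of
$$E\|\bar C-C\|_\op,\qquad E|\bar\lambda-\lambda_l|,\qquad E\|\bar\phi-\phi_l\|_2$$
is at least $c(n^{-1/2}+r_T)$. The supremum of $E\|\bar C-C\|_2$ is at least
$c(n^{-1/2}+r_T^*)$. This remains true if the processes $Y_i$ are observed continuously.

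If $N$ is large and all subjects share one set of at most $LN$ sampling points, then
$cN^{-k}$ can be added to each bound.
\end{theorem}

\begin{corollary}
For such a common design, and hence for the least favourable design with given $N$,
(\ref{rate}) is the minimax rate on $\mathcal P_{\alpha,l}$ for $\lambda_l$, for $\phi_l$ and for
$C$ in operator norm. The minimax rate for $C$ in $L^2$ is (\ref{rate2}).
\end{corollary}

\begin{remark}
The terms $n^{-1/2}$ and $N^{-k}$ are present even without errors, so $r_T$ is the cost of
long memory. For $T\asymp N$, this cost is negligible for all $n$ if and only if
$\theta\alpha>k^2$. As $\theta\downarrow\alpha$, the exponent in $r_T$ tends to $\alpha$. Hence
the bare assumption $\gamma(v)\sim c_Zv^{2d-1}$ permits no uniform polynomial improvement on the
uncorrected bias, and a condition like (Z) is needed. In $L^2$ the rate changes form at
$d=\frac14$.
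\end{remark}

\subsection{Weak convergence of $\hat\lambda_l$ and $\hat\phi_l$}
Call an estimator $\bar C$ \emph{oracle equivalent} if $\sqrt n\|\bar C-C_n\|_\op\to0$ in
probability, uniformly on $\mathcal P_\alpha$.

\begin{theorem}\label{clt}
Let $L$ be sufficiently large. Let $n\to\infty$ and $nN^{-2k}\to0$, and choose $b$ with
$Nb\to\infty$ and $nb^{2k}\to0$. An oracle equivalent estimator exists if and only if
\begin{equation}\label{cond}
n\,r_T^2\to0 .
\end{equation}
In that case $\hat C$ is oracle equivalent, and for each model in $\mathcal P_{\alpha,l}$,
$$\sqrt n\left(\hat\lambda_l-\lambda_l,\ \hat\phi_l-\phi_l\right)\Rightarrow
\Big(\langle W\phi_l,\phi_l\rangle,\ \sum_{j\ne l}
\frac{\langle W\phi_l,\phi_j\rangle}{\lambda_l-\lambda_j}\phi_j\Big)$$
in $\mathbb R\times L^2[0,1]$. Here $W$ is the centred Gaussian kernel with the same covariance
as $(X(s)-\mu(s))(X(t)-\mu(t))$.
\end{theorem}

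\begin{remark}\label{ex}
Let $T\asymp N$, $k=\theta=2$ and $\alpha=1-2d$. Then (\ref{cond}) reads
$n=o(N^{3-2d}/\log^2N)$, in place of $n=o(N^{2-4d})$ for the uncorrected covariance with Hermite
rank one. The limit involves neither $d$ nor $G$, so inference does not require the Hermite rank.
\end{remark}

\subsection{The role of higher moments}
\begin{theorem}\label{mom}
Let $R\ge p$, and let $L$ and $T$ be sufficiently large.
\begin{itemize}
\item[(a)] There are two models in $\mathcal P_\alpha$, with the same $\gamma$ and with strictly
increasing transformations, under which $Y$ has the same mean and covariance, while the
covariances of $X$ differ by at least $cT^{-2\alpha}$ in operator norm.
\item[(b)] There are two models satisfying (Z), (M) and (G1), with the same $\gamma$, under which
$Y$ has the same law, while the covariances of $X$ differ by at least $cT^{-\alpha}$ in operator
norm.
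\end{itemize}
\end{theorem}

\begin{remark}
In the setting of Remark \ref{ex}, $r_T=o(T^{-2\alpha})$ whenever $d>\frac16$. By (a), exact
knowledge of $\gamma$ and of all first and second moments of the data is then not enough to
reach the optimal accuracy. By (b), condition (G2) cannot be omitted.
\end{remark}

\section{Final Remarks}
We have found the optimal rates for the covariance and the principal components in repeated
time series with subordinated long memory errors, and the exact range of $n$ in which the errors
are asymptotically irrelevant. Some restriction on $n$ is unavoidable, because a smooth Gaussian
component can be moved from the errors to the curves without changing the law of the data.

The rates are worst-case rates over $G$, and the lower bound uses Gaussian errors. We do not
claim that they are sharp for each fixed nonlinear $G$. The estimator requires $k,R,\theta$ and
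the bounds $\alpha_0,L$, and Step 2 is a nonconvex problem whose computation we have not
studied. Adaptation to $k$ and $\theta$, and upper bounds for sparse designs, remain open.

\section{Appendix}
Throughout, $u=|s-t|$, $z=u/h$ and $m=Th$. By the choice of $h$,
\begin{equation}\label{bal}
m\ge T^{k/(k+\theta)},\qquad m^{-\theta}\le h^k,
\end{equation}
with equalities if $h=h_T$. In the upper bounds, $T\ge N\ge4J/b_0$. A small $b_0$ therefore
makes $h$ and $b/h$ small and $m$ large.

We use two standard perturbation results. Let $C$ and $C'=C+\Delta$ be covariance operators,
and let $C$ satisfy the gap condition of $\mathcal P_{\alpha,l}$. Then
\begin{equation}\label{p1}
|\lambda_l'-\lambda_l|+\|\phi_l'-\phi_l\|_2\le K\|\Delta\|_\op
\end{equation}
(Bosq 2000, Lemmas 4.2 and 4.3). Moreover, with $\{\phi_j\}$ completed to a basis,
\begin{equation}\label{p2}
\begin{split}
\lambda_l'-\lambda_l&=\langle\Delta\phi_l,\phi_l\rangle+O(\|\Delta\|_\op^2),\\
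\phi_l'-\phi_l&=\sum_{j\ne l}\frac{\langle\Delta\phi_l,\phi_j\rangle}{\lambda_l-\lambda_j}\phi_j
+O(\|\Delta\|_\op^2)
\end{split}
\end{equation}
(Hsing and Eubank 2015, Chapter 5).

\begin{proof}[Proof of Lemma \ref{mono}]
(a) Let $z_1,\dots,z_\nu$ be the zeros of $H_\nu$, which are real, and write $Z=Z(0)$. The variable
$$H_\nu(Z)\prod_{j=1}^\nu\left(G(Z,t)-G(z_j,t)\right)
=\prod_{j=1}^\nu(Z-z_j)\left(G(Z,t)-G(z_j,t)\right)$$
is almost surely nonzero and of constant sign. Its expectation is a linear combination of
$c_{\nu,1}(t),\dots,c_{\nu,\nu}(t)$, so these do not all vanish. Continuity in $t$ gives a
positive lower bound.

(b) For odd $\nu$ the vector vanishes by symmetry. For even $\nu$, use the same argument with
$H_\nu(Z)=\prod(Z^2-z_j^2)$, the products running over the positive zeros.

(c) Here $c_{\nu,r}(t)=\sigma(t)^rE[G_0(Z)^rH_\nu(Z)]$.
\end{proof}

\begin{lemma}\label{pilot}
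For each model in $\mathcal P_\alpha$ there is an admissible pair $(S,\Gamma)$ with $a=1-2d$ such
that, at every point with $u\ge h$,
\begin{gather}
|E\hat M-S(1+\Gamma)|\le L_0h^kz^{-\theta}+Kb^k,\qquad E|\hat M-E\hat M|^2\le K/n,\label{pi1}\\
|\tilde C-C_n-\Gamma_{11}|\le L_0h^kz^{-\theta}+U_0,\qquad
E[U_0^2]\le K(b^{2k}+\delta^2/n),\label{pi2}
\end{gather}
for a suitable random kernel $U_0$.
\end{lemma}

\begin{proof}
1) Let $B_\nu(t)=\sum_{r=0}^Rc_{\nu,r}(t)x^r/r!$. By independence and the Hermite expansion,
$$M(s,t):=E\left[e^{xY(s)}e^{yY(t)}\right]=E\left[e^{xX(s)}e^{yX(t)}\right]
\sum_{\nu\ge0}B_\nu(s)\otimes B_\nu(t)\frac{\gamma(Tu)^\nu}{\nu!}.$$
The constant term of $B_0$ is one, and that of $B_\nu$ is zero for $\nu\ge1$. Define
$$S=E\left[e^{xX(s)}e^{yX(t)}\right]B_0(s)\otimes B_0(t),\qquad
A_\nu=(c_Z^\nu/\nu!)^{1/2}B_\nu B_0^{-1},$$
and $\Lambda=\{1\le\nu\le p:B_\nu\not\equiv0\}$. By the assumptions this gives an admissible pair
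if $L_0$ is large.

For $v\ge1$, (Z) gives $|\gamma(v)|\le Kv^{-\alpha_0}$, and
$|\gamma(v)^\nu-c_Z^\nu v^{-\nu a}|\le Kv^{-\theta}$ for $\nu\le p$. By the Cauchy--Schwarz
inequality, the terms with $\nu>p$ sum to $O(|\gamma(v)|^{p+1})=O(v^{-\theta})$. Hence
\begin{equation}\label{exp}
|M-S(1+\Gamma)|\le K(Tu)^{-\theta}\qquad(Tu\ge1),
\end{equation}
where $K$ does not depend on $L_0$.

2) Let $u\ge h$. The mean $E\hat M(s,t)$ is a weighted sum of values $M(s',t')$ with
$|s'-s|\le b$ and $|t'-t|\le b$, so that $|s'-t'|\ge u/2$. By (\ref{bal}) and (W3), the remainder
(\ref{exp}) contributes at most $L_0h^kz^{-\theta}$ if $L_0$ is large.

Each term of $S(1+\Gamma)$ has the form $f(s',t')(T|s'-t'|)^{-\beta}$, with $\|f\|_{C^k}\le K$ and
$0\le\beta\le p$. Replace the two factors by their Taylor polynomials at $(s,t)$, of degrees
$k-1$ and $J-k-1$. The error is $O(b^k+(b/h)^{J-k})$. This is $O(b^k)$, because
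$b/h\le b^{\tau/(k+\tau)}$ and $J-k\ge k(k+\tau)/\tau$. The product of the two polynomials is
reproduced exactly, by (W2). This proves the bias bound in (\ref{pi1}). The variance bound
follows from (W3), the moment bounds and the independence of the subjects.

3) By (M), $E(X(s)-X(t))^2\le K|s-t|$. Errors at integer lag $v$ have covariance
$O((1+v)^{-\alpha_0})$. Treating lags below and above $(Nb)^{1/2}$ separately and using (W3),
we get
$$E(\hat X_i(t)-X_i(t))^2\le K\left(b+(Nb)^{-\alpha_0/2}\right).$$
The eighth moments are bounded, so H\"older's inequality gives
$E(\hat X_i(t)-X_i(t))^4\le K\delta^4$.

Since $B_0$ has no linear term and $\Gamma$ is divisible by $xy$,
$$(S(1+\Gamma))_{11}=E[X(s)X(t)]+\Gamma_{11}.$$
Therefore $\hat M_{11}-n^{-1}\sum_iX_i(s)X_i(t)-\Gamma_{11}$ satisfies the bias bound in
(\ref{pi1}), and its variance is at most $K\delta^2/n$. Also,
$n^{-1}\sum_i(\hat X_i(t)-X_i(t))$ has mean $O(b^k)$ and fourth central moment
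$O(\delta^4/n^2)$. So the products of sample means in $\tilde C$ and $C_n$ differ by
$O(b^k+\delta n^{-1/2})$ in root mean square. This proves (\ref{pi2}).
\end{proof}

The next lemma shows that a good fit on the band $\mathcal B$ determines $\Gamma$ at all larger
lags. For $t\in[0,1]$ let
$$\Pi_t=\left\{\left(t+\sigma_th\zeta,\ t+\sigma_th(\zeta+z)\right):0\le\zeta\le1,\ 1\le z\le2\right\}.$$
This is a subset of $\mathcal B$ of area $h^2$. For $\Gamma$ as in (\ref{adm}), let
$\beta(\Gamma)$ be the minimum of $1$ and the exponents $\nu a$, $\nu\in\Lambda$.

\begin{lemma}\label{stab}
There is a constant $K_0$ such that the following holds for any $h\le1/K_0$ and $T$ with
$m=Th\ge K_0$. For two admissible pairs put
$$F=S(1+\Gamma)-S'(1+\Gamma'),\qquad\rho(t)=h^k+h^{-2}\int_{\Pi_t}|F|,$$
and $\beta=\min\{\beta(\Gamma),\beta(\Gamma')\}$. Then, for $u\ge h$,
\begin{equation}\label{s1}
|\Gamma-\Gamma'|(s,t)\le K_0\left(\rho(s)+\rho(t)+\|\rho\|_1\right)z^{-\beta}(1+\log z).
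\end{equation}
Moreover,
\begin{equation}\label{s2}
|\beta(\Gamma)-\beta(\Gamma')|\le K_0m^\beta\|\rho\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose not, and take a counterexample for each large integer $K_0$. Along this sequence
$h\to0$ and $m\to\infty$. Pass to a subsequence on which $\Lambda,\Lambda'$ are fixed and $a,a'$
converge. We obtain a contradiction by showing that both inequalities eventually hold with one
constant. In this proof, constants may depend on the subsequence but not on its index, and all
estimates are uniform in the points of $[0,1]$.

1) \emph{Grouping.} Let $\beta_1<\dots<\beta_g$ be the distinct limits of the exponents that
occur in $\Gamma$ or $\Gamma'$. (If there are none, there is nothing to prove.) Each $\beta_j$ is
positive and is the limit of at most one exponent from each kernel. Thus
$\Gamma-\Gamma'=\sum_j\pm\Delta_j$, where
$$\Delta_j=f(s)\otimes f(t)\,z^{-a_j}-\tilde f(s)\otimes\tilde f(t)\,z^{-a_j-\varepsilon},
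\qquad a_j\to\beta_j,\quad0\le\varepsilon\to0 .$$
The index $j$ is suppressed in $f,\tilde f,\varepsilon$, and the powers of $m$ are absorbed in
$f$ and $\tilde f$. If the group has one member, we set $\tilde f=0$ and $\varepsilon=0$. With
$V=m^{-a_j/2}\le1$ we have
$$|f|\ge V/L_0,\qquad\|f\|_{C^k}\le L_0V,\qquad\|\tilde f\|_{C^k}\le L_0V .$$
Put $f^-=f-\tilde f$ and $f^+=(f+\tilde f)/2$. Then
\begin{equation}\label{pol}
\Delta_j=z^{-a_j-\varepsilon}\left[f^-(s)\otimes f^+(t)+f^+(s)\otimes f^-(t)
+(z^\varepsilon-1)f(s)\otimes f(t)\right].
\end{equation}
Replacing $\tilde f$ by $-\tilde f$ does not change $\Delta_j$.

2) \emph{Local inequality.} Fix $t_0$. In each group choose the sign of $\tilde f$ so that
$\langle f(t_0),\tilde f(t_0)\rangle\ge0$. Then $|f^+(t_0)|\ge V/(2L_0)$. Put
$$e_j=f^+(t_0)/|f^+(t_0)|,\qquad\Theta_j=\varepsilon f(t_0)\otimes f(t_0).$$
Let $P_j(\zeta)$ be $|f^+(t_0)|$ times the Taylor polynomial of degree $k-1$ of
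$\zeta\mapsto f^-(t_0+\sigma_{t_0}h\zeta)$, and let $|P_j|$ be the norm of its coefficients.
On $\Pi_{t_0}$, the functions $f$ and $f^+$ differ from their values at $t_0$ by $O(Vh)$, and
$z^\varepsilon-1=\varepsilon\log z+O(\varepsilon^2)$. In the coordinates $(\zeta,z)$ of
$\Pi_{t_0}$, (\ref{pol}) therefore gives
\begin{gather*}
\Delta_j=\Phi_j+o(|P_j|+|\Theta_j|)+O(h^k),\\
\Phi_j=z^{-\beta_j}\left[P_j(\zeta)\otimes e_j+e_j\otimes P_j(\zeta+z)+\Theta_j\log z\right].
\end{gather*}
In particular $|\Gamma-\Gamma'|\le K(\Sigma+h^k)$ on $\Pi_{t_0}$, where
$\Sigma=\sum_j(|P_j|+|\Theta_j|)$.

In the commutative algebra $\mathcal A$,
$$S^{-1}(1+\Gamma')^{-1}F=(\Gamma-\Gamma')(1+\Gamma')^{-1}+(1-S'S^{-1}).$$
On $\Pi_{t_0}$ we have $(1+\Gamma')^{-1}=1+O(m^{-\alpha_0})$. The function $1-S'S^{-1}$ is bounded
in $C^k$, so it equals $Q(\zeta,z)+O(h^k)$ for an $\mathcal A$-valued polynomial $Q$ of degree
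less than $k$. Hence $\Phi=Q+\sum_j\pm\Phi_j$ satisfies
\begin{equation}\label{phi}
\int_0^1\!\!\int_1^2|\Phi|\,dz\,d\zeta\le K\rho(t_0)+o(\Sigma).
\end{equation}

For any fixed unit vectors $e_j$ and signs, the linear map $(Q,(P_j,\Theta_j)_j)\mapsto\Phi$ is
injective. Indeed, if $\Phi$ vanishes on the rectangle, then by analyticity it vanishes for all
$\zeta\in\mathbb R$ and $z>0$. Multiply by $z^{\beta_g}$ and let $z\downarrow0$. The
contributions of $Q$ and of $j<g$ tend to zero. So $\Theta_g=0$ and
$P_g(\zeta)\otimes e_g+e_g\otimes P_g(\zeta)=0$. The squared norm of the last expression is at
least $2|P_g(\zeta)|^2$, so $P_g=0$. Repeating this for $j=g-1,\dots,1$ leaves $Q=0$.

The domain of this map has finite dimension, and the $e_j$ range over a compact set. So the left
side of (\ref{phi}) is at least $c\Sigma$. Absorbing the term $o(\Sigma)$ gives
$\Sigma\le K\rho(t_0)$. Looking at $P_j(0)$ and $\Theta_j$, we obtain for every group
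\begin{equation}\label{loc}
V\min_\pm|f(t_0)\pm\tilde f(t_0)|+\varepsilon V^2\le K\rho(t_0)\qquad(0\le t_0\le1).
\end{equation}

3) \emph{Passage to all lags.} Suppose first that $\langle f,\tilde f\rangle$ has no zero in
$[0,1]$. Then one sign of $\tilde f$ serves for all $t_0$, and $V|f^-|\le K\rho$ everywhere.
From (\ref{pol}), (\ref{loc}) and $1-z^{-\varepsilon}\le\varepsilon\log z$ we get, for $z\ge1$,
$$|\Delta_j|\le K(\rho(s)+\rho(t))\,z^{-a_j}(1+\log z).$$

Suppose next that $\langle f,\tilde f\rangle$ has a zero. This includes the case $\tilde f=0$.
At that point both $|f+\tilde f|$ and $|f-\tilde f|$ are at least $V/L_0$. Both are Lipschitz
with constant $KV$, so they exceed $V/(2L_0)$ on an interval of length $c$. Integrating
(\ref{loc}) gives $V^2\le K\|\rho\|_1$. Hence
$|\Delta_j|\le KV^2z^{-a_j}\le K\|\rho\|_1z^{-a_j}$. Since $a_j\ge\beta$, the two cases prove
(\ref{s1}).

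For (\ref{s2}), assume that $\beta=\beta(\Gamma')<\beta(\Gamma)$. Then $\beta=a_j$ for some group,
and $V^2=m^{-\beta}$ for that group. If it has two members, then (\ref{loc}) gives
$\beta(\Gamma)-\beta\le\varepsilon\le Km^\beta\|\rho\|_1$. If it has one member, then
$\beta(\Gamma)-\beta\le1\le Km^\beta\|\rho\|_1$ by the second case above.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
1) Let $(S,\Gamma)$ be the pair of Lemma \ref{pilot}. By (\ref{pi1}) and the definition of the fit,
$$E\mathcal L(S,\Gamma)+E\mathcal L(\hat S,\hat\Gamma)\le Kh(n^{-1}+b^{2k}).$$
Apply Lemma \ref{stab} to these two pairs. On $\mathcal B$ we have $|F|\le2L_0h^k+F_1$, where
$F_1$ is the sum of the two positive parts appearing in (\ref{loss}). So $\rho\le Kh^k+\rho_1$,
with $\rho_1(t)=h^{-2}\int_{\Pi_t}F_1$. A given point lies in $\Pi_t$ only for $t$ in a set of
measure at most $2h$. By Jensen's inequality,
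\begin{equation}\label{rho}
E\|\rho_1\|_2^2\le2h^{-1}E\int_{\mathcal B}F_1^2\le K(n^{-1}+b^{2k}).
\end{equation}

2) Below, $U$ denotes any random kernel with $E\|U\|_2^2\le K(b^{2k}+\delta^2/n)$. Put
$\ell_a(z)=z^{-a}(1+\log z)$ for $z\ge1$, and $\ell_a(z)=1$ for $z<1$. Let
$\hat\alpha=\min\{\alpha,\beta(\hat\Gamma)\}$. Since $\hat\alpha\ge\alpha_0$, we have
$\ell_{\hat\alpha}(z)\le K\min\{1,z^{-\tau}\}$. As $2\tau<1$,
\begin{equation}\label{damp}
\int_0^1\ell_{\hat\alpha}(u/h)^2\,du\le Kh^{2\tau}.
\end{equation}

On $\{u\ge h\}$ we have
$\check C-C_n=(\tilde C-C_n-\Gamma_{11})+(\Gamma-\hat\Gamma)_{11}$. Bound the first term by
(\ref{pi2}) and the second by (\ref{s1}), noting that $\beta(\Gamma)\ge\alpha$ and
$\theta>\alpha$. By (\ref{rho}) and (\ref{damp}), all terms that contain $\rho_1$ are of type $U$.
Thus
\begin{equation}\label{dom}
|\check C-C_n|\le Kh^k\ell_{\hat\alpha}(u/h)+U .
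\end{equation}
This bound extends to $\{u<h\}$. Indeed, $C$ satisfies (\ref{fill}) up to a $k$th difference,
which is $O(h^k)$. Also, the mean squared $L^2$ norm of $C_n-C$ on $\{u\le(2k+1)h\}$ is at most
$Kh/n$.

3) We remove $\hat\alpha$ from (\ref{dom}). By (\ref{damp}), the first term there has $L^2$ norm
at most $Kh^{k+\tau}$. If $h>h_T$, this equals $Kb^k$. On the event $\|\rho_1\|_2>h^k$, it is at
most $Kh^\tau\|\rho_1\|_2$. In both cases the term can be included in $U$.

In the remaining case, $h=h_T$ and $\|\rho\|_1\le Kh^k$. Then (\ref{s2}) and (\ref{bal}) give
$\alpha-\hat\alpha\le Km^{\alpha-\theta}$, and $m^{\alpha-\theta}$ is a negative power of $T$.
Since $z\le T$, it follows that $\ell_{\hat\alpha}\le K\ell_\alpha$. In all cases, therefore,
$$|\check C-C_n|\le Kh_T^k\,\ell_\alpha(u/h_T)+U .$$

4) Direct integration gives
$$h_T^k\int_0^1\ell_\alpha(u/h_T)\,du\le Kr_T,\qquad
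h_T^k\Big(\int_0^1\ell_\alpha(u/h_T)^2\,du\Big)^{1/2}\le Kr_T^*.$$
By Young's inequality the first integral controls the operator norm. So (\ref{or}) and
(\ref{or2}) hold for $\check C$. Since $C_n$ is symmetric and nonnegative definite, passing from
$\check C$ to $\hat C$ at most doubles either distance to $C_n$. The other claims follow from
$E\|C_n-C\|_2^2\le K/n$, $\delta\le K$ and (\ref{p1}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We compare one Gaussian model with three alternatives. If the Kullback--Leibler divergence
between the laws of the data under two models is bounded, then every estimator has, under one of
them, risk at least $c$ times the distance between the two targets (Tsybakov 2009, Theorem 2.2).

1) \emph{The base model.} Let $X$ be centred Gaussian with covariance
$$C_0(s,t)=\sum_{j=1}^{l+1}j^{-1}\phi_j(s)\phi_j(t),\qquad
\phi_l\equiv1,\quad\phi_j(t)=\sqrt2\cos(\pi jt)\ \ (j\ne l).$$
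For each alternative the covariance will be $C_0+\Delta$, where, for a small number $\eta$,
\begin{equation}\label{sep}
\|\Delta\|_\op\le K\eta,\qquad\langle\Delta1,1\rangle\ge c\eta,\qquad
\|\Delta1-\langle\Delta1,1\rangle\|_2\ge c\eta .
\end{equation}
By (\ref{p2}), each of $C$, $\lambda_l$ and $\phi_l$ then changes by at least $c\eta$.

Let $\chi$ be even and smooth, with $0\le\chi\le1$, $\chi=1$ on $[-\frac12,\frac12]$ and $\chi=0$
outside $[-1,1]$. For $0<a<1$, the Fourier transform of $|\lambda|^{a-1}$ is $\omega_a|v|^{-a}$,
where $\omega_a$ is positive and smooth in $a$. Put
$$F_a(v)=\int e^{iv\lambda}|\lambda|^{a-1}\chi(\lambda)\,d\lambda,\qquad
\bar F_a(v)=\omega_av^{-a}-F_a(v).$$
Uniformly for $a$ near $\alpha$,
\begin{equation}\label{rem}
|\bar F_a(v)|+|\partial_a\bar F_a(v)|\le Kv^{-\theta}\qquad(v>0).
\end{equation}
For $v\le1$ this holds because $F_a$ and $\partial_aF_a$ are bounded and $\alpha<\theta$. For
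$v\ge1$, note that $\bar F_a$ is the Fourier transform of $|\lambda|^{a-1}(1-\chi(\lambda))$, and
integrate by parts $\lceil\theta\rceil+1$ times.

The base errors are Gaussian with covariance $F_\alpha$. That is, $G(z,t)=F_\alpha(0)^{1/2}z$ and
$\gamma=F_\alpha/F_\alpha(0)$. This model lies in $\mathcal P_{\alpha,l}$ if $L$ is large.

2) \emph{The terms $r_T$ and $r_T^*$.} Let $h=h_T$, $m=Th$ and $\varepsilon=m^{\alpha-\theta}$.
Note that $\varepsilon\log^2T\to0$. Define
\begin{align*}
D(v)&=m^{-\alpha}\left(F_\alpha-F_{\alpha+\varepsilon}\right)(v/m)\\
&=\int e^{iv\lambda}|\lambda|^{\alpha-1}\chi(m\lambda)\left(1-|m\lambda|^\varepsilon\right)d\lambda .
\end{align*}
For $m\ge2$ we have $0\le\chi(m\lambda)(1-|m\lambda|^\varepsilon)\le\chi(\lambda)$. So both $D$ and
$F_\alpha-D$ are covariance functions. The alternative has Gaussian errors with covariance
$F_\alpha-D$, and centred Gaussian curves with covariance $C_0+\Delta$, where
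$\Delta(s,t)=D(T(s-t))$. The process $Y$ has exactly the same law as in the base model.

We check that the alternative lies in $\mathcal P_{\alpha,l}$. We have
$$(F_\alpha-D)(v)=\omega_{\alpha+\varepsilon}m^\varepsilon v^{-\alpha-\varepsilon}
-\bar F_\alpha(v)+m^{-\alpha}(\bar F_\alpha-\bar F_{\alpha+\varepsilon})(v/m).$$
By (\ref{rem}), the last two terms are at most
$K(1+\varepsilon m^{\theta-\alpha})v^{-\theta}=2Kv^{-\theta}$ in absolute value. Also
$m^\varepsilon\to1$ and $D(0)\to0$. So (Z) holds with $1-2d=\alpha+\varepsilon$, and (G1) and (G2)
hold as in the base model. By (\ref{bal}),
$$\Delta(s,t)=h^k\Psi\Big(\frac{s-t}h\Big),\qquad\Psi=(F_\alpha-F_{\alpha+\varepsilon})/\varepsilon .$$
The function $\Psi$ and all its derivatives are bounded by
$\int_{-1}^1|\lambda|^{\alpha-1}\log(1/|\lambda|)\,d\lambda$. Hence $\|\Delta\|_{C^k}\le K$, which
gives (M). The gap condition holds because $\|\Delta\|_\op\to0$. None of these bounds depends
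on $L$.

For $1\le z\le1/h$, (\ref{rem}) gives
\begin{equation}\label{psi}
\begin{split}
\Psi(z)&=\frac1\varepsilon\int_\alpha^{\alpha+\varepsilon}
(\omega_a\log z-\partial_a\omega_a)z^{-a}\,da+O(z^{-\theta})\\
&=z^{-\alpha}\left(\omega_\alpha\log z+O(1)\right).
\end{split}
\end{equation}
So, as a function of $u$, $\Delta/(\omega_\alpha h^{k+\alpha}\log(1/h))$ converges to $u^{-\alpha}$
in $L^1[0,1]$. The corresponding operators converge in norm to the operator with kernel
$|s-t|^{-\alpha}$. That operator maps $1$ to $(t^{1-\alpha}+(1-t)^{1-\alpha})/(1-\alpha)$, which
is positive and not constant. This proves (\ref{sep}) with $\eta=r_T$. For a large constant $z_0$,
(\ref{psi}) also gives
$$\|\Delta\|_2^2\ge ch^{2k+1}\int_{z_0}^{1/(2h)}z^{-2\alpha}\log^2z\,dz\ge c\,(r_T^*)^2 .$$

3) \emph{The terms $n^{-1/2}$ and $N^{-k}$.} Keep the base errors, and replace $\phi_l\equiv1$ by
$1+g$ in the expansion of $X$. With $\bar g=\int g$,
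$$\langle\Delta1,1\rangle=(2\bar g+\bar g^2)/l,\qquad
\Delta1-\langle\Delta1,1\rangle=(1+\bar g)(g-\bar g)/l .$$
So (\ref{sep}) holds if $\bar g\asymp\|g-\bar g\|_2\asymp\eta$. The model stays in
$\mathcal P_{\alpha,l}$ if, in addition, $\|g\|_{C^k}$ is bounded independently of $L$.

First take $g=n^{-1/2}(1+\phi_{l+1})$. The curves remain in the span of
$\phi_1,\dots,\phi_{l+1}$. The nonsingular covariance matrix of their Gaussian coefficients
changes by $O(n^{-1/2})$. The divergence between the laws of $n$ curves is therefore bounded,
and so is that between the laws of the data.

For a common design we place bumps between the sampling points, as in Cai and Yuan (2011). Cut
$[0,1]$ into $N'=\lceil2LN\rceil$ equal intervals. At least half of them have no sampling point in
their interior. Let $\varphi\ge0$ be a fixed nonzero smooth function with support in $(0,1)$. Put
$g(t)=(N')^{-k}\varphi(N't-j)$ on each such interval $[j/N',(j+1)/N']$, and $g=0$ elsewhere. The law
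of the data is unchanged, and (\ref{sep}) holds with $\eta=N^{-k}$.

The largest of the three lower bounds is at least one third of their sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
The conditions on $b$ imply $\delta\to0$. So (\ref{cond}) and (\ref{or}) show that $\hat C$ is
oracle equivalent. Since $E\|X\|_2^4<\infty$, we have $\sqrt n(C_n-C)\Rightarrow W$ in $L^2$
(Dauxois et al. 1982). Hence $\sqrt n(\hat C-C)\Rightarrow W$ in operator norm, and (\ref{p2}) gives
the stated limit.

Conversely, let $\bar C$ be oracle equivalent, and consider the two models in part 2) of the
preceding proof. In both, $\langle C_n1,1\rangle$ is the sample variance of $n$ independent normal
variables. Their variance is $1/l$ in one model and $1/l+\langle\Delta1,1\rangle$ in the other.
The statistic $\bar C$ has the same law in the two models. Under this law, both
$$\sqrt n\left(\langle\bar C1,1\rangle-1/l\right)\quad\text{and}\quad
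\sqrt n\left(\langle\bar C1,1\rangle-1/l-\langle\Delta1,1\rangle\right)$$
therefore converge to the centred normal law with variance $2/l^2$. So
$\sqrt n\langle\Delta1,1\rangle\to0$, and (\ref{sep}) gives (\ref{cond}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{mom}]
Let $\gamma(v)=1-|v|/2$ for $|v|\le1$ and $\gamma(v)=|v|^{-\alpha}/2$ otherwise. This function is
convex and decreases to zero on $[0,\infty)$. It is therefore a covariance by P\'olya's criterion,
and it satisfies (Z). Let $\psi_1,\psi_2$ be nonzero smooth functions with values in
$[0,\frac12]$ and supports in $(0,\frac13)$ and $(\frac23,1)$. Put $\psi_\pm=\psi_1\pm\psi_2$ and
$$\psi(s,t)=\psi_1(s)\psi_2(t)+\psi_2(s)\psi_1(t).$$

(a) The functions $G_\pm(z,t)=z+\psi_\pm(t)(\cos z-e^{-1/2})$ are centred and strictly increasing
in $z$. They satisfy (G1), and (G2) by Lemma \ref{mono}. The error covariances are
$$\gamma(Tu)+e^{-1}\psi_\pm(s)\psi_\pm(t)\left(\cosh\gamma(Tu)-1\right).$$
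They differ by $2\Delta$, where $\Delta=e^{-1}\psi(s,t)(\cosh\gamma(Tu)-1)$. The kernel
$T^{2\alpha}\Delta$ has support in a fixed compact subset of $(0,1)^2$. It converges with all
derivatives to the nonzero kernel $\psi(s,t)u^{-2\alpha}/(8e)$.

Let $C_1(s,t)=\sum_{j\in\mathbb Z}(1+|j|)^{-k-2}e^{2\pi ij(s-t)}$, which is a covariance of class
$C^k$. By smoothness, the Fourier coefficients $\Delta_{jj'}$ of $\Delta$ satisfy
$$\sum_{j,j'}(1+|j|)^{k+2}(1+|j'|)^{k+2}|\Delta_{jj'}|^2\le KT^{-4\alpha}\le1 .$$
By the Cauchy--Schwarz inequality, $|\langle\Delta f,f\rangle|\le\langle C_1f,f\rangle$ for all $f$.
So $C_1\mp\Delta$ are covariances. Combine $G_\pm$ with centred Gaussian curves of covariance
$C_1\mp\Delta$. These two models have the required properties.

(b) Repeat the construction with $G_\pm(z,t)=\psi_\pm(t)z$ and $\Delta=\psi(s,t)\gamma(Tu)$, which
has order $T^{-\alpha}$. Now $Y$ is Gaussian, so equal means and covariances give equal laws.
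\end{proof}

\end{document}
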